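# Near-Optimal Average-Case Shadow Process Tomography with Quantum Statistical Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of quantum process statistical queries needed to predict $M$ observables at the output of an unknown $n$-qubit channel, with root-mean-square error $\epsilon$ over inputs whose distribution is invariant under single-qubit Cliffords. Wadhwa and Doosti gave an upper bound of roughly $Mn^{O(\log(1/\epsilon))}$ and a lower bound that does not grow with $n$. For fixed $\epsilon$ with $3^{-(k+1)}<\epsilon^2<\frac2\pi 3^{-k}$ and small constant tolerance, we show that the answer is $M+\min\{M,n\}\,n^k$ up to one logarithmic factor. For nonadaptive learners it is $Mn^k$, up to the same factor. For every other fixed $\epsilon$, our upper and lower exponents differ by at most one. Our algorithms handle arbitrary bounded observables and use only product inputs. Our lower bound rules out learners with $\mathrm{poly}(n,1/\epsilon)$ queries, even with black-box access to the channel.

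## 1 Introduction

An arbitrary quantum channel has exponentially many parameters, but its average behaviour can be much easier to learn. Huang, Chen and Preskill [1] showed that local properties of the output can be predicted after $n^{O(\log(1/\epsilon))}$ experiments if the input distribution is *locally flat*, meaning invariant under single-qubit Clifford gates.

Wadhwa and Doosti [2] introduced quantum process statistical queries (QPSQs), through which a learner sees only approximate expectation values. Their main theorem solves the same task for $M$ bounded-degree sums of few-body observables. It uses
$$M\log(Mn/\delta)\,n^{O(\log(1/\epsilon))}$$
queries of tolerance $n^{-O(\log(1/\epsilon))}$, where $\delta$ is the failure probability. It also gives a lower bound of $\Omega(M\tau^2/\epsilon^2)$ queries of tolerance $\tau$.

These bounds leave the dependence on $n$ undetermined, and [2] asks for a polynomial algorithm, motivated by attacks on quantum physically unclonable functions. They also leave open whether the costs in $M$ and in $n$ must multiply. We address both questions.

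### 1.1 Our Contributions

**The exponent of $n$:** We show that the exponent is $\log_3(1/\epsilon^2)+O(1)$, and we determine it exactly on an infinite sequence of intervals of $\epsilon$. The upper bound rests on a structural result: under any locally flat distribution, however entangled, only $O_k(n^k)$ Pauli operators have mean squared expectation above $3^{-(k+1)}$.

**Many observables:** At fixed accuracy, only $O(n)$ observables need to be learned from scratch. Each further one costs logarithmically many queries. We prove that this is optimal up to a logarithm and that it requires adaptivity.

**Tolerance and generality:** Our tolerance does not depend on $n$, and the observables need not be local. At $\epsilon=1/4$, for example, the parameters of [2] give $\tilde O(Mn^{18})$ queries of tolerance $\Theta(n^{-9})$. We show that the complexity is $\tilde\Theta(M+\min\{M,n\}n^2)$ at constant tolerance.

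**Individual distributions and black-box access:** For one Pauli observable, we characterize the complexity under each locally flat distribution by a count of Pauli operators. The characterization also holds for learners that apply the channel directly.

### 1.2 Related work

**Predicting quantum processes:** The low-degree approach is due to [1]. It was adapted to QPSQs in [2] and to more general product distributions in [3]. Sample bounds logarithmic in $n$ appear in [1, 4], but those guarantees depend on the operator norm of a low-degree truncation of the unknown observable. Theorem 2 shows that logarithmically many channel uses do not suffice without such a dependence. We know of no earlier lower bound of the form $n^{\Omega(\log(1/\epsilon))}$ for this task.

**Low-degree learning:** Eskenazis, Ivanisvili and Streck [5] use thresholding to learn functions with concentrated spectra, and metric entropy to prove lower bounds. We follow both strategies, using the soft thresholding of [6]. Their bounded low-degree polynomials have entropy logarithmic in $n$. Our hard instances are instead bounded *functions of* low-degree polynomials.

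**Anticommuting Paulis:** Ternary trees of anticommuting Paulis appear in [7]. They were used in [8] to bound the average squared expectation over all Paulis of a given degree. We find such trees inside any sufficiently large family of supports, using the maximal-link argument from the sunflower literature [9].

**Online learning:** Our adaptive step combines matrix multiplicative weights for quantum states [10] with the test-then-update scheme of shadow tomography [11]. We run one learner for each training input and test all the learners together.

### 1.3 Organization of the paper

Section 2 fixes notation. Section 3 states the main theorem and proves its lower and upper bounds. Section 4 treats individual distributions and black-box access. Section 5 lists what remains open.

## 2 Preliminaries

Throughout, $n\ge2$ and $\epsilon,\delta,\tau\in(0,1)$. Logarithms without a base are natural.

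### 2.1 Quantum Information

Let $\mathcal P_n=\{I,X,Y,Z\}^{\otimes n}$. The support of $P\in\mathcal P_n$ is the set of qubits on which it acts nontrivially, and its degree $|P|$ is the size of that set. The Paulis are orthonormal for $\langle A,B\rangle=2^{-n}\operatorname{tr}(AB)$. Thus a Hermitian $A=\sum_P\alpha_PP$ with $\|A\|_\infty\le1$ has $\sum_P\alpha_P^2\le1$.

**Definition 1 (QPSQ [2]).** Given a state $\rho$ and an observable $O$ with $\|O\|_\infty\le1$, the oracle $\mathsf{QPStat}_{\mathcal E}(\rho,O,\tau)$ returns a number within $\tau$ of $\operatorname{tr}(O\mathcal E(\rho))$.

A learner must succeed for every valid choice of answers. We may assume that the answers lie in $[-1,1]$. A learner is *nonadaptive* if its queries do not depend on earlier answers.

For a distribution $\mathcal D$ over states, write $\|f\|_{\mathcal D}^2=\mathbf E_{\rho\sim\mathcal D}f(\rho)^2$, and define
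$$\gamma_P=\mathbf E_{\rho\sim\mathcal D}\operatorname{tr}(P\rho)^2,\qquad d_{\mathcal D}(\theta)=|\{P\in\mathcal P_n:\gamma_P>\theta\}|.$$
The uniform distribution $\mathrm{stab}_1^{\otimes n}$ over products of single-qubit Pauli eigenstates is locally flat and has $\gamma_P=3^{-|P|}$.

**Lemma 1 (Second moments, cf. [1]).** *If $\mathcal D$ is locally flat, the functions $\rho\mapsto\operatorname{tr}(P\rho)$ are orthogonal under $\mathcal D$. Moreover, $\gamma_P$ depends only on the support of $P$, and $\gamma_P\le(2/3)^{|P|}$.*

*Proof.* If $P\ne Q$, conjugation by some single-qubit Pauli negates exactly one of them, which gives orthogonality. Local Cliffords act transitively, up to sign, on the $3^{|S|}$ Paulis with support $S$. The squared expectations of these Paulis sum to at most $2^{|S|}\operatorname{tr}(\rho_S^2)\le2^{|S|}$, where $\rho_S$ is the reduced state. ∎

### 2.2 Probabilistic Tools

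We use the inequalities of Hoeffding, Chernoff and McDiarmid, and the following two standard facts (see [12]).

**(G)** If $g$ is a standard Gaussian vector and $F$ is $L$-Lipschitz, then $\operatorname{Var}F(g)\le L^2$ and $\Pr[F(g)\le\mathbf EF(g)-t]\le e^{-t^2/(2L^2)}$ for $t>0$.

**(R)** Let $V_1,\dots,V_N\in[-B,B]^p$ be i.i.d., and let $H:\mathbb R\to\mathbb R$ be $2$-Lipschitz with $H(0)=0$. Symmetrization, contraction and the sub-Gaussian maximal inequality give
$$\mathbf E\sup_{\|w\|_1\le\Gamma}\Big(\frac1N\sum_lH(w\cdot V_l)-\mathbf EH(w\cdot V_1)\Big)\le4\Gamma B\sqrt{\frac{2\log(2p)}N}.$$

## 3 Predicting Properties of Quantum Processes

**Problem 1 (Average-case shadow process tomography [1, 2]).** We are given access to a channel $\mathcal E$, and observables $O_1,\dots,O_M$ with $\|O_i\|_\infty\le1$. Let $f_i(\rho)=\operatorname{tr}(O_i\mathcal E(\rho))$. Output descriptions of functions $h_1,\dots,h_M$ such that, with probability at least $1-\delta$, we have $\|h_i-f_i\|_{\mathcal D}\le\epsilon$ for all $i$.

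All our lower bounds are for $\delta=1/3$. They allow the learner to know $\mathcal D$ and to use unlimited computation.

**Theorem 1 (Average-case shadow process tomography from QPSQs).** *Let $k\ge0$ be an integer.*

***Upper bound.*** *Suppose that $\eta=\epsilon-3^{-(k+1)/2}>0$, and set $\tau=3^{-(k+1)}\eta/18$. For arbitrary observables, one algorithm solves Problem 1 for all locally flat $\mathcal D$ simultaneously, using*
$$O\big(\tau^{-2}M\log(2M/\delta)\big)+\min\{M,n/\tau^2\}\,N$$
*queries of tolerance $\tau$ on product stabilizer states. Here*
$$N=\eta^{-2}\min\big\{2^{O((k+1)^2)}n^k,\ n^{O(k+1)}\big\}\log(Mn/\delta).$$
*A nonadaptive variant uses $MN$ queries and time $MN\cdot n^{O(k+1)}$.*

***Lower bound.*** *Let $\mathcal D=\mathrm{stab}_1^{\otimes n}$, and let the observables be distinct nonidentity Paulis that include $Z_1,\dots,Z_{\min\{M,n\}}$. For any tolerance $\tau$, solving Problem 1 takes $q\ge M\tau^2/3$ queries. If $\xi=\sqrt{2/\pi}-3^{k/2}\epsilon>0$ and $\binom nk\ge16\xi^{-4}$, then also*
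$$q\ge\frac{\xi^4\min\{M,n\}}{16\log(2/\tau)}\binom nk.\tag{1}$$
*Under the same conditions, a nonadaptive learner needs*
$$q\ge\frac{\xi^4\tau^2M}{40\log(2/\tau)}\binom nk.\tag{2}$$

Let $\mathsf Q(n,M,\epsilon,\tau)$ be the query complexity of Problem 1 with $\delta=1/3$, in the worst case over observables and locally flat distributions.

**Corollary 1.**

1. *Fix $k\ge1$, an accuracy with $3^{-(k+1)}<\epsilon^2<\frac2\pi3^{-k}$, and a sufficiently small constant $\tau$. For all $M<4^n$,*
$$\mathsf Q(n,M,\epsilon,\tau)=\tilde\Theta\big(M+\min\{M,n\}\,n^k\big).$$
*The nonadaptive complexity is $\tilde\Theta(Mn^k)$. Each tilde hides a single factor $\log(Mn)$.*
2. *For $2^{-\sqrt n}\le\epsilon\le1/4$ and large $n$, we have $\mathsf Q(n,1,\epsilon,\epsilon^3/432)=n^{\Theta(\log(1/\epsilon))}$. If $\epsilon\to0$ and $\epsilon=n^{-o(1)}$, this quantity is $n^{(2+o(1))\log_3(1/\epsilon)}$.*

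*Proof.* In the first part, $\eta$ and $\xi$ are positive constants, so Theorem 1 applies directly.

For the second part, use the upper bound with the least $k$ such that $3^{-(k+1)}\le\epsilon^2/4$. Then $\eta\ge\epsilon/2$, and tolerance $\epsilon^3/432$ suffices. Use (1) with the largest $k$ such that $3^{-k}\ge4\epsilon^2$. Then $\xi>1/4$, $1\le k\le2\sqrt n$ and $\binom nk\ge(n/k)^k$. Both choices of $k$ equal $2\log_3(1/\epsilon)+O(1)$, and both are $o(\log n)$ when $\epsilon=n^{-o(1)}$. ∎

We prove the lower bound in Section 3.1 and the upper bound in Section 3.2.

### 3.1 Proof of Lower Bound

The hard observables are clipped random Hamiltonians. For a set $\mathcal H$ of $m$ Paulis, a parameter $\xi>0$ and a standard Gaussian vector $g\in\mathbb R^{\mathcal H}$, put
$$G_g=\frac1{\sqrt m}\sum_{P\in\mathcal H}g_PP,\qquad A_g=\psi(G_g),\qquad\psi(t)=\max\{-1,\min\{1,t/\xi\}\}.$$
Then $\|A_g\|_\infty\le1$. Write $f_g(\rho)=\operatorname{tr}(A_g\rho)$ and $\mu=\mathbf E\,2^{-n}\operatorname{tr}|G_g|$. We first show that a fixed hypothesis is almost never close to $f_g$.

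**Lemma 2 (Small-ball estimate).** *Let $\mathcal D$ be locally flat, with $\gamma_P\ge\theta>0$ for all $P\in\mathcal H$. Suppose that $0<\xi<\mu$ and $m\ge16\xi^{-4}$. Then every function $h$ satisfies*
$$\Pr_g\big[\|h-f_g\|_{\mathcal D}\le(\mu-\xi)\sqrt\theta\,\big]\le e^{-\xi^4m/8}.$$

*Proof.* We may assume that $\|h\|_{\mathcal D}<\infty$. For $P\in\mathcal H$, let $a_P(g)=\langle P,A_g\rangle$ and $b_P=\gamma_P^{-1}\mathbf E_{\mathcal D}[h(\rho)\operatorname{tr}(P\rho)]$. Set $F(g)=\|a(g)-b\|_2$. Lemma 1 and Bessel's inequality give
$$\|h-f_g\|_{\mathcal D}^2\ge\sum_{P\in\mathcal H}\gamma_P(a_P(g)-b_P)^2\ge\theta F(g)^2.$$

Let $G,G'$ be Hermitian, with orthonormal eigenbases $u_i,v_j$ and eigenvalues $s_i,t_j$. Then
$$\operatorname{tr}\big[(\psi(G)-\psi(G'))^2\big]=\sum_{i,j}|\langle u_i|v_j\rangle|^2(\psi(s_i)-\psi(t_j))^2\le\xi^{-2}\operatorname{tr}\big[(G-G')^2\big].$$
Hence $F$ is $L$-Lipschitz with $L=1/(\xi\sqrt m)\le\xi/4$.

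We have $t\psi(t)\ge|t|-\xi/4$ for all real $t$. By Cauchy–Schwarz and $\mathbf Eg=0$,
$$(\mathbf EF^2)^{1/2}\ge\mathbf E\Big[(a(g)-b)\cdot\frac g{\sqrt m}\Big]=\mathbf E\langle G_g,\psi(G_g)\rangle\ge\mu-\frac\xi4.$$
The variance bound in (G) now gives $\mathbf EF\ge\mu-\xi/2$. The tail bound gives $\Pr[F\le\mu-\xi]\le e^{-\xi^2/(8L^2)}=e^{-\xi^4m/8}$. ∎

For a nonidentity Pauli $P$ and a Hermitian $A$ with $\|A\|_\infty\le1$, define
$$\mathcal E_{P,A}(\rho)=2^{-n}\big(\operatorname{tr}(\rho)I+\operatorname{tr}(A\rho)P\big).$$
This is the channel that measures $\{(I\pm A)/2\}$ and prepares $(I\pm P)/2^n$. On states it satisfies
$$\operatorname{tr}(O\mathcal E_{P,A}(\rho))=\langle O,I\rangle+\operatorname{tr}(A\rho)\langle O,P\rangle.\tag{3}$$

*Proof of Theorem 1 (Lower Bound).* Each argument draws the channel at random and specifies the oracle. By averaging, we may then take the learner to be deterministic.

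We use two ways of answering queries.

- The *rounded answer* partitions $[-1,1]$ into $\lceil1/\tau\rceil\le2/\tau$ equal intervals and returns the midpoint of the one containing the true value.
- The *default answer* to a query $(\rho,O)$ is $\langle O,I\rangle$.

Call a query *relevant to $i$* if $|\langle O,O_i\rangle|>\tau$. By Parseval's identity, a query is relevant to at most $\tau^{-2}$ indices. By (3), the default answer is valid for $\mathcal E_{O_i,A}$ whenever the query is not relevant to $i$.

*The bound $M\tau^2/3$.* This is the usual statistical query argument, as in [2, 13]. Take the channel $\mathcal E_{O_i,sI}$ with uniform $i\in[M]$ and $s\in\{\pm1\}$. Give default answers to the queries not relevant to $i$, and rounded answers to the others. On the run in which every answer is the default, at most $q/\tau^2$ indices receive a relevant query. For any other index, both signs produce that same run. Since $\epsilon<1$, the output is then correct for at most one sign. Thus $2/3\le1/2+q/(2M\tau^2)$.

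*The bound (1).* Let $\mathcal H$ consist of the $m=\binom nk$ strings of degree $k$ in $\{I,Z\}^{\otimes n}$, and let $\theta=3^{-k}$. The matrix $G_g$ is diagonal, and each diagonal entry is a standard Gaussian. Hence $\mu=\sqrt{2/\pi}$ and $(\mu-\xi)\sqrt\theta=\epsilon$.

Put $M'=\min\{M,n\}$ and draw independent vectors $g_1,\dots,g_{M'}$. The channel measures its input in the computational basis. On outcome $x$, it prepares
$$\bigotimes_{i=1}^{M'}\frac{I+\langle x|A_{g_i}|x\rangle Z}2\ \otimes\ \Big(\frac I2\Big)^{\otimes(n-M')}.$$
The target function for $Z_i$ is then $f_{g_i}$. With rounded answers, the learner has at most $(2/\tau)^q$ possible outputs. By Lemma 2 and independence, each fixed output is correct with probability at most $e^{-M'\xi^4m/8}$. A union bound gives
$$2/3\le(2/\tau)^qe^{-M'\xi^4m/8}.$$
Since $\xi^4m/8\ge2$, this implies (1).

*The bound (2).* Keep the same $\mathcal H$, and take the channel $\mathcal E_{O_i,A_g}$ with $i$ uniform. Give rounded answers to the queries relevant to $i$, and default answers to the others. The queries are fixed in advance, so at least half of the indices have at most $q'=2q/(M\tau^2)$ relevant queries. For each such index the learner has at most $(2/\tau)^{q'}$ possible outputs. Lemma 2 gives
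$$\tfrac23\le\tfrac12+\tfrac12(2/\tau)^{q'}e^{-\xi^4m/8}.$$
Hence $q'\log(2/\tau)\ge\xi^4m/8-\log3\ge\xi^4m/20$, which is (2). ∎

### 3.2 Proof of Upper Bound

We first show that few Pauli coefficients matter for any one distribution. We then show how to collect training labels cheaply, and how to estimate the coefficients from inaccurate labels.

**Lemma 3 (Few Paulis have a large second moment).** *Let $\mathcal D$ be locally flat, let $k\ge0$, and put $K=\lfloor(k+1)\log_{3/2}3\rfloor$. Then*
$$d_{\mathcal D}(3^{-(k+1)})\le\min\big\{(12K3^k)^K(4n)^k,\ (4n)^K\big\}.$$

The distribution $\mathrm{stab}_1^{\otimes n}$ shows that neither the power $n^k$ nor the threshold $3^{-(k+1)}$ can be lowered.

*Proof.* By Lemma 1, every Pauli being counted has degree at most $K$. This gives the second bound. For the first, put $R=4K3^k$. We prove the following by induction on $j$.

> **Claim.** Let $0\le j\le k$ and $0\le s\le K$. Let $\mathcal F$ be a family of more than $(4n)^jR^s$ subsets of $[n]$, each of size at most $s$. Then there are $3^{j+1}$ pairwise anticommuting Paulis whose supports belong to $\mathcal F$.

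Write $Z_S=\prod_{u\in S}Z_u$. For $j=0$, the family contains a nonempty set $S$. Choose $v\in S$ and multiply each of $X_v,Y_v,Z_v$ by $Z_{S\setminus\{v\}}$.

Now let $j\ge1$. At least half of the members of $\mathcal F$ are nonempty, so some qubit $v$ lies in at least $|\mathcal F|/(2n)$ of them. For $J\subseteq[n]$, define the link $\mathcal F_J=\{S\setminus J:J\subseteq S\in\mathcal F\}$. Among the sets $J$ containing $v$, choose one that maximizes $R^{|J|}|\mathcal F_J|$. Then $|J|\le s$, and comparison with $\{v\}$ gives
$$|\mathcal F_J|\ge R^{1-|J|}\frac{|\mathcal F|}{2n}>2(4n)^{j-1}R^{s-|J|}.$$

Comparison with $J\cup\{u\}$ shows that each $u\notin J$ lies in at most a $1/R$ fraction of the members of $\mathcal F_J$. So if $U$ is any set of at most $2K3^j\le R/2$ qubits, at least half of the members of $\mathcal F_J$ avoid $U$. By induction, these members support $3^j$ pairwise anticommuting Paulis, which together act on at most $K3^j$ qubits.

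Apply this three times, each time letting $U$ be the set of qubits already used. We obtain three anticommuting families $\mathcal Q_X,\mathcal Q_Y,\mathcal Q_Z$ of size $3^j$, acting on pairwise disjoint sets of qubits outside $J$. Consider the operators
$$V_v\,Z_{J\setminus\{v\}}\,Q,\qquad V\in\{X,Y,Z\},\quad Q\in\mathcal Q_V.$$
Their supports belong to $\mathcal F$. Two with the same $V$ anticommute because their factors $Q$ do. Two with different $V$ anticommute on qubit $v$ and commute on every other qubit. This proves the claim.

Pairwise anticommuting Paulis $P_a$ satisfy $(\sum_ac_aP_a)^2=\|c\|_2^2I$ for real $c$. Taking $c_a=\operatorname{tr}(P_a\rho)$ shows that $\sum_a\operatorname{tr}(P_a\rho)^2\le1$, and so $\sum_a\gamma_{P_a}\le1$. By the claim with $j=k$ and $s=K$, at most $(4n)^kR^K$ supports can have $\gamma_P>3^{-(k+1)}$. Each support carries at most $3^K$ Paulis. ∎

The algorithm takes parameters $\theta\in(0,1/3]$, $\eta\in(0,1)$ and $d\ge1$. It sets
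$$K=\lfloor\log_{3/2}(1/\theta)\rfloor,\qquad\tau=\frac{\theta\eta}{18},\qquad\sigma=6\tau,\qquad\lambda=\frac{\theta\eta}{4\sqrt d}.$$
Let $p\le(4n)^K$ be the number of Paulis of degree at most $K$. For these Paulis, define $\chi_P(\rho)=3^{|P|/2}\operatorname{tr}(P\rho)$. These functions are orthonormal under $\mathrm{stab}_1^{\otimes n}$ and bounded by $B=3^{K/2}$. For a large absolute constant $C$, take
$$N=\lceil CB^2\lambda^{-2}\log(pM/\delta)\rceil=O\big(\theta^{-5}\eta^{-2}d\log(Mn/\delta)\big),\tag{4}$$
where we used $K3^K=O(\theta^{-3})$. Finally, let $T_\lambda(t)=\operatorname{sign}(t)\max\{|t|-\lambda,0\}$ be the soft-thresholding map.

> **Algorithm 1.**
>
> **Gather Data.** Draw independent $\rho_1,\dots,\rho_N\sim\mathrm{stab}_1^{\otimes n}$. Initialize $n$-qubit operators $W_1=\dots=W_N=0$. For $i=1,\dots,M$:
>
> 1. For each $l$, set $\hat\omega_l=e^{W_l}/\operatorname{tr}e^{W_l}$ and compute the guess $b_l=\operatorname{tr}(O_i\hat\omega_l)$.
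> 2. Draw $r=\lceil3\tau^{-2}\log(2M/\delta)\rceil$ independent uniform indices $l\in[N]$, and query $(\rho_l,O_i,\tau)$ for each. Let $\hat\Delta$ be the root-mean-square difference between these answers and the corresponding guesses.
> 3. If $\hat\Delta\le4\tau$, set $y_{li}=b_l$ for all $l$.
> 4. Otherwise perform a *full read*. For all $l$, set $y_{li}\gets\mathsf{QPStat}_{\mathcal E}(\rho_l,O_i,\tau)$ and $W_l\gets W_l+(y_{li}-b_l)O_i$. Abort instead if this would exceed $n/\tau^2$ full reads.
>
> **Learning.** For each $i$ and each $|P|\le K$, set $\hat\alpha_{P,i}=3^{|P|/2}\,T_\lambda\big(\frac1N\sum_ly_{li}\chi_P(\rho_l)\big)$.
>
> **Prediction.** Return $h_i(\rho)=\sum_{|P|\le K}\hat\alpha_{P,i}\operatorname{tr}(P\rho)$.

The algorithm makes at most $Mr+\min\{M,n/\tau^2\}N$ queries. Its nonadaptive variant obtains every $y_{li}$ by a direct query, with no guesses or tests.

**Lemma 4 (Accuracy of the labels).** *Fix $\rho_1,\dots,\rho_N$. With probability at least $1-\delta/2$, Algorithm 1 does not abort, and*
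$$\frac1N\sum_l(y_{li}-f_i(\rho_l))^2\le\sigma^2\qquad\text{for every }i.$$

*Proof.* In round $i$, write $t_l=f_i(\rho_l)$ and $\Delta^2=\frac1N\sum_l(t_l-b_l)^2$. Let $\tilde\Delta^2$ be the average of $(t_l-b_l)^2\in[0,4]$ over the $r$ sampled indices. For any valid answers, $|\hat\Delta-\tilde\Delta|\le\tau$.

Condition on the earlier rounds. The multiplicative Chernoff bounds give the following, except with probability $e^{-r\tau^2/3}\le\delta/(2M)$:

- if $\Delta\le2\tau$, then $\tilde\Delta\le3\tau$;
- if $\Delta>6\tau$, then $\tilde\Delta>5\tau$.

Assume that this holds in every round. Accepted guesses then have $\Delta\le\sigma$, and a full read is requested only when $\Delta>2\tau$. Labels from a full read have error at most $\tau$. It remains to count the full reads.

Consider the average quantum relative entropy
$$\Phi=\frac1N\sum_lS(\mathcal E(\rho_l)\,\|\,\hat\omega_l).$$
It is nonnegative, and initially it is at most $n\log2$. Write $c=y_{li}-b_l$. A full read changes the $l$-th relative entropy by
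$$\begin{aligned}-ct_l+\log\frac{\operatorname{tr}e^{W_l+cO_i}}{\operatorname{tr}e^{W_l}}&\le-ct_l+\log\operatorname{tr}(\hat\omega_le^{cO_i})\\&\le-c(t_l-b_l)+\frac{c^2}2\\&=\frac{(y_{li}-t_l)^2-(t_l-b_l)^2}2.\end{aligned}$$
The first step is the Golden–Thompson inequality $\operatorname{tr}e^{W+W'}\le\operatorname{tr}(e^We^{W'})$. The second is Hoeffding's lemma for the outcome of measuring $O_i$ on $\hat\omega_l$, which lies in $[-1,1]$ and has mean $b_l$.

Each full read therefore lowers $\Phi$ by at least $(\Delta^2-\tau^2)/2\ge3\tau^2/2$. Fewer than $n/\tau^2$ can be requested. ∎

The label errors may be adversarial, and $\sigma$ may be much larger than $\lambda$. The next lemma splits the resulting coefficient error into a part that is small in every coordinate and a part that is small in Euclidean norm.

Write $\mathcal E^\dagger(O_i)=\sum_P\alpha_{P,i}P$. This operator has norm at most one. Define $x_i\in\mathbb R^p$ by
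$$x_{P,i}=\mathbf E_{\rho\sim\mathrm{stab}_1^{\otimes n}}[f_i(\rho)\chi_P(\rho)]=3^{-|P|/2}\alpha_{P,i}.$$

**Lemma 5 (Robust coefficient estimates).** *With probability at least $1-\delta/2$ over $\rho_1,\dots,\rho_N$, the following holds. For every $i$ and every $y\in[-1,1]^N$ with $\frac1N\sum_l(y_l-f_i(\rho_l))^2\le\sigma^2$, there are $u,v\in\mathbb R^p$ such that*
$$\frac1N\sum_ly_l\chi(\rho_l)=x_i+u+v,\qquad\|u\|_2\le\sqrt2\,\sigma,\qquad\|v\|_\infty\le\lambda.$$

*Proof.* Let $H(t)=\max_{|e|\le2}(et-e^2/2)$ be the Huber function. It is $2$-Lipschitz and satisfies $0\le H(t)\le t^2/2$. Put $\Gamma=2\sigma^2/\lambda$. For large enough $C$, each of the following events has probability at least $1-\delta/4$:
$$\Big\|\frac1N\sum_lf_i(\rho_l)\chi(\rho_l)-x_i\Big\|_\infty\le\frac\lambda4\quad\text{for all }i,\tag{5}$$
$$\frac1N\sum_lH(w\cdot\chi(\rho_l))\le\frac{\|w\|_2^2}2+\frac{\lambda\Gamma}4\quad\text{for all }\|w\|_1\le\Gamma.\tag{6}$$
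For (5), use Hoeffding's inequality and a union bound. For (6), orthonormality gives $\mathbf EH(w\cdot\chi)\le\|w\|_2^2/2$. The expected supremum of the deviation from this mean is at most $\lambda\Gamma/8$ by (R). Changing one sample changes the supremum by at most $2\Gamma B/N$, so McDiarmid's inequality gives (6).

Assume both events. Let $z=\frac1N\sum_ly_l\chi(\rho_l)-x_i$ and $e_l=y_l-f_i(\rho_l)\in[-2,2]$. We have $e_lt\le e_l^2/2+H(t)$ for all $t$. Hence, for $\|w\|_1\le\Gamma$,
$$z\cdot w\le\frac\lambda4\|w\|_1+\frac1N\sum_le_l\,w\cdot\chi(\rho_l)\le\frac\lambda4\|w\|_1+\sigma^2+\frac{\|w\|_2^2}2.$$

Consider the concave function $\Psi(w)=z\cdot w-\lambda\|w\|_1-\|w\|_2^2/2$. On the ball $\|w\|_1\le\Gamma$, it is at most $\sigma^2-\frac34\lambda\|w\|_1$. In particular, it is negative on the boundary. Since $\Psi(0)=0$, concavity makes it negative outside the ball as well. Thus $\Psi\le\sigma^2$ everywhere.

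Take $u=T_\lambda(z)$ coordinatewise and $v=z-u$. Then $\|v\|_\infty\le\lambda$ and $\|u\|_2^2/2=\Psi(u)\le\sigma^2$. ∎

**Proposition 1.** *With probability at least $1-\delta$, either variant of Algorithm 1 achieves $\|h_i-f_i\|_{\mathcal D}\le\sqrt\theta+\eta$ for all $i$ and all locally flat $\mathcal D$ with $d_{\mathcal D}(\theta)\le d$.*

*Proof.* Assume the conclusions of Lemmas 4 and 5. The first holds automatically for the nonadaptive variant. The second is uniform in $y$, so it applies to the labels actually collected. Fix $i$ and drop it from the notation.

Define $\alpha'_P=3^{|P|/2}T_\lambda(x_P+v_P)$ for $|P|\le K$. Set $\alpha'_P=\hat\alpha_P=0$ for $|P|>K$. Because $|v_P|\le\lambda$, the number $T_\lambda(x_P+v_P)$ lies between $0$ and $x_P$, within $2\lambda$ of $x_P$. Therefore $|\alpha'_P-\alpha_P|\le|\alpha_P|$ for every $P$, and $|\alpha'_P-\alpha_P|\le2\lambda3^{|P|/2}$ for $|P|\le K$.

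By Lemma 1, every $P$ with $\gamma_P>\theta$ has degree at most $K$. Also, $3^{|P|}\gamma_P\le2^K\le\theta^{-2}$ whenever $|P|\le K$. Splitting the sum according to whether $\gamma_P>\theta$ gives
$$\sum_P\gamma_P(\alpha'_P-\alpha_P)^2\le\theta\sum_P\alpha_P^2+\frac{4\lambda^2d}{\theta^2}\le\theta+\frac{\eta^2}4.$$
Since $T_\lambda$ is $1$-Lipschitz,
$$\sum_P\gamma_P(\hat\alpha_P-\alpha'_P)^2\le\frac{\|u\|_2^2}{\theta^2}\le\frac{2\eta^2}9.$$
Orthogonality and the triangle inequality yield $\|h-f\|_{\mathcal D}\le\sqrt\theta+\eta/2+\sqrt2\eta/3\le\sqrt\theta+\eta$. ∎

*Proof of Theorem 1 (Upper Bound).* Apply Proposition 1 with $\theta=3^{-(k+1)}$ and with $d$ equal to the bound in Lemma 3. Since $K\le3(k+1)$, equation (4) gives the stated $N$. The nonadaptive variant computes $Mp$ averages of $N$ terms each, where $p\le(4n)^K$. This gives its running time. ∎

## 4 Individual Distributions and Black-Box Access

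The count $d_{\mathcal D}$ governs the problem for each locally flat distribution, including in a much stronger access model. A *black-box learner* may interleave uses of $\mathcal E$ with arbitrary operations on a quantum memory. It ends by outputting a classical description of its hypothesis.

**Theorem 2.** *Consider Problem 1 with $\delta=1/3$, one nonidentity Pauli observable $O$, and a locally flat distribution $\mathcal D$.*

1. *It can be solved with $O(\epsilon^{-12}d_{\mathcal D}(\epsilon^2/4)\log n)$ queries of tolerance $\epsilon^3/144$, or with that many black-box uses.*
2. *It requires $\Omega(d_{\mathcal D}(4\epsilon^2)/\log(2/\tau))$ queries of tolerance $\tau$. A black-box learner requires $\Omega(d_{\mathcal D}(4\epsilon^2))$ uses.*
3. *Fix $k\ge1$ and $3^{-(k+1)}<\epsilon^2<\frac2\pi3^{-k}$. In the worst case over $\mathcal D$, the optimal number of black-box uses is between $\Omega(n^k)$ and $O(n^k\log n)$.*

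*Proof.* For the query bound in part 1, apply Proposition 1 with $\theta=\epsilon^2/4$, $\eta=\epsilon/2$ and $d=d_{\mathcal D}(\theta)$. With black-box access, let $y_l\in\{\pm1\}$ be the outcome of one measurement of $O$ on $\mathcal E(\rho_l)$. These labels are unbiased, so Hoeffding's inequality gives the decomposition of Lemma 5 with $u=0$. The proof of Proposition 1 then applies unchanged. Using the parameters of Theorem 1 instead gives the upper bound in part 3.

For part 2, let $\theta=4\epsilon^2$, $\mathcal H=\{P:\gamma_P>\theta\}$ and $m=|\mathcal H|$. We have $\mathbf E\,2^{-n}\operatorname{tr}G_g^2=1$. We also have $\mathbf E\,2^{-n}\operatorname{tr}G_g^4\le3$, since each of the three Gaussian pairings contributes at most one. Hölder's inequality gives $1\le\mu^{2/3}3^{1/3}$, so $\mu\ge1/\sqrt3$.

Take $\xi=1/\sqrt3-1/2$, so that $\epsilon\le(\mu-\xi)\sqrt\theta$. If $m<16\xi^{-4}$, it is enough to note that at least one query or use is needed, as the channels $\mathcal E_{O,\pm I}$ show. Otherwise Lemma 2 applies to the random channel $\mathcal E_{O,A_g}$. Rounded answers give $2/3\le(2/\tau)^qe^{-\xi^4m/8}$, which is the query bound.

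For a black-box learner with $q$ uses, observe that
$$\mathcal E_{O,A_g}+\mathcal E_{O,-A_g}=2\,\mathcal E_{O,0}.$$
The probability of any set of outputs is multilinear in the $q$ inserted maps, and it is nonnegative when those maps are channels. Expanding the sum in each of the $q$ positions shows that the output law under $\mathcal E_{O,A_g}$ is at most $2^q$ times the output law under $\mathcal E_{O,0}$. The latter does not depend on $g$. By Lemma 2, the average success probability is at most $2^qe^{-\xi^4m/8}$, so $q=\Omega(\xi^4m)$. This proves part 2.

The same argument, with $\mathcal H$ and $\xi$ as in the proof of (1), gives the lower bound in part 3. ∎

**Remark.** Take $\mathcal D=\mathrm{stab}_1^{\otimes n}$ and $\epsilon=1/n$. Part 2 shows that $n^{\Omega(\log n)}$ queries are needed to predict the single observable $Z_1$, even at tolerance $2^{-\mathrm{poly}(n)}$. Hence there is no $\mathrm{poly}(n,1/\epsilon)$ learner for arbitrary channels, which closes the generic route to an efficient attack suggested in [2]. This does not establish the security of the authentication protocol studied there, because a forger need not solve Problem 1.

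## 5 Conclusion and Future Work

At fixed accuracy and small constant tolerance, we have determined the query complexity of average-case shadow process tomography up to a factor $\log(Mn)$ and a constant factor in $\epsilon$. That constant can be anything larger than $\sqrt{\pi/2}$. Three questions remain.

First, when $\frac2\pi3^{-k}\le\epsilon^2\le3^{-k}$, we only know that the exponent of $n$ lies between $k-1$ and $k$. The exact transition points are open.

Second, our nonadaptive algorithm runs in polynomial time for fixed $\epsilon$, and it is nearly optimal among all learners when $M\le n$. The adaptive algorithm stores $n$-qubit Gibbs states and takes exponential classical time. We do not know whether its query saving can be obtained efficiently for few-body observables.

Third, we have not optimized the polynomial factors in $\tau$, $\eta$ and $\xi$, or the factor $2^{O(k^2)}$ in Lemma 3. Reducing the last to $k^{O(k)}$ would extend the sharp exponent in Corollary 1 to inverse-polynomial accuracy.

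## References

[1] H.-Y. Huang, S. Chen and J. Preskill. "Learning to predict arbitrary quantum processes". PRX Quantum 4, 040337 (2023).

[2] C. Wadhwa and M. Doosti. "Learning quantum processes with quantum statistical queries". Quantum 9, 1739 (2025). arXiv:2310.02075.

[3] S. Chen, J. de Dios Pont, J.-T. Hsieh, H.-Y. Huang, J. Lange and J. Li. "Predicting quantum channels over general product distributions". arXiv:2409.03684.

[4] O. Klein, J. Slote, A. Volberg and H. Zhang. "Quantum and classical low-degree learning via a dimension-free Remez inequality". arXiv:2301.01438.

[5] A. Eskenazis, P. Ivanisvili and L. Streck. "Low-degree learning and the metric entropy of polynomials". Discrete Analysis 2023:17.

[6] D. L. Donoho. "De-noising by soft-thresholding". IEEE Transactions on Information Theory 41, 613–627 (1995).

[7] Z. Jiang, A. Kalev, W. Mruczkiewicz and H. Neven. "Optimal fermion-to-qubit mapping via ternary trees with applications to reduced quantum states learning". Quantum 4, 276 (2020).

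[8] E. R. Anschuetz, C.-F. Chen, B. T. Kiani and R. King. "Strongly interacting fermions are non-trivial yet non-glassy". Preprint (2024).

[9] R. Alweiss, S. Lovett, K. Wu and J. Zhang. "Improved bounds for the sunflower lemma". Annals of Mathematics 194, 795–815 (2021).

[10] S. Aaronson, X. Chen, E. Hazan, S. Kale and A. Nayak. "Online learning of quantum states". NeurIPS (2018). arXiv:1802.09025.

[11] S. Aaronson. "Shadow tomography of quantum states". STOC, 325–338 (2018).

[12] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press (2013).

[13] S. Arunachalam, V. Havlicek and L. Schatzki. "On the role of entanglement and statistics in learning". Advances in Neural Information Processing Systems 36, 55064–55076.
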